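# A Short Proof of the Sharp Bias Bound for Bootstrap Estimates of the Distribution of Two-Period Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cumulative distribution function (CDF) of lead-time demand can be estimated by resampling single periods from a history of $n$ observations. Boylan and Babai (2022) proved that, for independent and identically distributed non-negative integer demands and a lead time of two periods, resampling with replacement has a bias of at most $1/(4n)$ in absolute value. They also described the extremal distributions. Their proof solves two constrained optimization problems through the Karush-Kuhn-Tucker conditions.

This paper proves the same theorem, with all its equality cases, in a few lines: $n$ times the bias is the difference of two probabilities whose sum has the form $p(1-p)$. The underlying observation also bounds the absolute bias by $m(m-1)/(8n)$ for a lead time of $m$ periods. The general formulae for the mean and variance are derived as well, with a correction to the variance formula for resampling with replacement.

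**Keywords:** *Bootstrapping, lead-time demand, bias, probability inequalities, U-statistics*

## 1 Introduction

The subject of this paper is the error caused by drawing the same period twice when a demand history is resampled. This section describes the problem, reviews earlier work and lists the results.

### 1.1 Background

Reorder points and order-up-to levels are commonly set at a quantile of lead-time demand. When no parametric distribution fits, one can draw $m$ periods from the history, add their demands, and use the distribution of that total. If the draws are made with replacement, one observation may stand in for two independent demands. This biases the estimated CDF. Since the demand distribution is unknown, it is useful to know the worst possible bias and when it occurs.

### 1.2 Literature Review

Fricker and Goodhart (2000) applied the bootstrap of Efron (1979) to single-period demands, and Willemain et al. (2004) developed a version for intermittent demand. Boylan and Babai (2022) studied the statistical properties of this scheme in four propositions. Three are enumeration formulae for means and variances. The remaining one, their Proposition 2, determines the extreme biases for $m=2$. It has the longest proof and is taken here as the main theorem. That proof, the only earlier one known to us, forms separate Lagrangians for the maximum and the minimum, examines cases of the Karush-Kuhn-Tucker conditions, and solves a quadratic equation involving a multiplier.

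The two estimators belong to classical families. Resampling without replacement gives a U-statistic (Hoeffding (1948)), and Frees (1986) used such estimates of convolutions in renewal theory. Resampling with replacement gives the corresponding V-statistic (von Mises (1947)), whose terms are routinely grouped by their repeated indices (Lee (1990)). Freedman (1977) bounded the distance between the two sampling schemes by the chance of a repetition, which gives the bound $m(m-1)/(2n)$ on the absolute bias.

The ingredients of the proof given here are also familiar. One is that an average lies between the smaller and the larger of its terms. The other is that independent copies of a random variable may be exchanged. Bellec and Fritz (2024) use such exchanges systematically to bound probabilities of linear inequalities. None of these results is assumed in the proofs below.

### 1.3 Findings

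The following results are obtained for independent and identically distributed (i.i.d.) non-negative integer demands.

1. The extreme biases for $m=2$, and all distributions attaining them, follow from two elementary identities (Proposition 2). The proof, in Appendix B, uses none of the other propositions.
2. For $n\ge m\ge2$, the absolute bias is at most $m(m-1)/(8n)$. This bound is not claimed to be sharp for $m\ge3$.
3. The mean and variance formulae are derived for general $m$ (Propositions 1, 3 and 4). These derivations use standard counting, and those of Propositions 1 and 3 are essentially the known ones. Proposition 4 corrects the formula of Boylan and Babai (2022), as explained in Section 3.2.

The propositions carry the same numbers as in that paper.

## 2 Bias of the Resampled Estimates

This section defines the two estimates, computes their means and bounds the bias.

### 2.1 Assumptions and Notations

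Let $n\ge m\ge2$ and $y\ge0$ be integers. The observed demands $d_1,\dots,d_n$ are i.i.d. on the non-negative integers, with probability mass function $f$. The symbols $X,X',X_1,X_2,\dots$ denote independent variables with the same distribution, and

$$F_m(y)=\mathbb P(X_1+\dots+X_m\le y).$$

Indices $I_1,\dots,I_m$ are drawn uniformly from $\{1,\dots,n\}$, independently of the demands, either with replacement (R) or with no replacement (NR). The resampled total is $S=d_{I_1}+\dots+d_{I_m}$. The estimate is the proportion of all possible resamples with total at most $y$:

$$\widehat F_m(y)=\mathbb P(S\le y\mid d_1,\dots,d_n).$$

A superscript R or NR identifies the scheme. If $S'$ is the total from a second, independent draw of indices applied to the same history, then

$$\mathbb E\big(\widehat F_m(y)\big)=\mathbb P(S\le y),\qquad \mathbb E\big(\widehat F_m(y)^2\big)=\mathbb P(S\le y,\ S'\le y).\tag{1}$$

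The bias with replacement is $B_{n,m}(y)=\mathbb E(\widehat F^{\mathrm R}_m(y))-F_m(y)$. We write $(n)_k=n(n-1)\cdots(n-k+1)$. For a finite multiset $\lambda$, $r(\lambda)$ is the product of the factorials of the multiplicities of its distinct elements.

### 2.2 Resampling without Replacement: Expected Value

When the indices are distinct, $S$ is a sum of $m$ independent demands. By (1), $\widehat F_m^{\mathrm{NR}}(y)$ is unbiased.

### 2.3 Resampling with Replacement: Expected Value

**Proposition 1.** *Let $\mathscr P(m,k)$ be the set of partitions $\lambda=(\lambda_1,\dots,\lambda_k)$ of $m$ into $k$ positive parts. Under the assumptions of Section 2.1,*

$$\mathbb E\big(\widehat F_m^{\mathrm R}(y)\big)=\frac1{n^m}\sum_{k=1}^{m}\ \sum_{\lambda\in\mathscr P(m,k)}\frac{(n)_k\,m!}{r(\lambda)\prod_j\lambda_j!}\ \mathbb P\Big(\sum_{j=1}^k\lambda_jX_j\le y\Big).\tag{2}$$

Appendix A contains the proof.

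### 2.4 Resampling with Replacement: Extreme Biases for Two Periods

**Proposition 2.** *Under the assumptions of Section 2.1, let $m=2$ and $h=\lfloor y/2\rfloor$, and let $f$ range over all probability mass functions on the non-negative integers.*

*(i) For every $y\ge0$, the maximum of $B_{n,2}(y)$ is $1/(4n)$. It is attained if and only if*

$$F_1(h)=\tfrac12\quad\text{and}\quad f(i)F_1(y-i)=0\ \text{ for } h<i\le y.\tag{3}$$

*(ii) For every $y\ge1$, the minimum is $-1/(4n)$. It is attained if and only if*

$$F_1(h)=\tfrac12\quad\text{and}\quad f(i)F_1(y-i)=f(i)\ \text{ for } 0\le i\le h.\tag{4}$$

*Every distribution satisfying (4) also satisfies*

$$\sum_{i=h+1}^{y}f(i)=\tfrac12\quad\text{and}\quad f(i)F_1(y-i)=\tfrac12f(i)\ \text{ for } h<i\le y.\tag{5}$$

*(iii) For $y=0$, the minimum is zero. It is attained if and only if $f(0)\in\{0,1\}$.*

Appendix B contains the proof. Boylan and Babai (2022) list both (4) and (5) as conditions for the minimum, and part (ii) shows that (5) is redundant. Their conditions also require $f$ to sum to one, which is automatic here.

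The proof explains the sign of the bias as well. Call a demand *low* if it is at most $y/2$, and *high* otherwise. Only pairs with one low and one high demand contribute. Provided that such pairs occur, the bias is positive exactly when their total is more likely than not to exceed $y$.

### 2.5 Resampling with Replacement: Longer Lead Times

**Corollary.** *Under the assumptions of Section 2.1,*

$$|B_{n,m}(y)|\le\frac{m(m-1)}{8n}.$$

*For fixed $m$, the bias therefore tends to zero as $n\to\infty$, uniformly in $y$ and $f$.*

To prove this, take $u,v>0$ and a real number $t$, and put $q=\mathbb P((u+v)X\le t)$. The inequality $uX+vX'\le t$ holds if both variables are at most $t/(u+v)$, and fails if neither is. Its probability thus lies between $q^2$ and $1-(1-q)^2$, so

$$\big|\mathbb P(uX+vX'\le t)-\mathbb P((u+v)X\le t)\big|\le q(1-q)\le\tfrac14.\tag{6}$$

Now condition on the drawn indices, and suppose that $K$ of them are distinct. Then $S$ is distributed as $\lambda_1X_1+\dots+\lambda_KX_K$, with positive integer coefficients adding to $m$. Replace a term $\lambda_jX_j$ having $\lambda_j\ge2$ by $(\lambda_j-1)X_j+X'$, where $X'$ is a new independent demand. By (6), applied conditionally on the other terms, the CDF at $y$ changes by at most $1/4$.

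After $m-K$ such replacements, the total is a sum of $m$ independent demands. Hence $|B_{n,m}(y)|\le\mathbb E(m-K)/4$. Finally, $m-K$ is at most the number of pairs $j<l$ with $I_j=I_l$, and that number has mean $m(m-1)/(2n)$. $\square$

## 3 Variance of the Resampled Estimates

By (1), each variance is determined by the way two resamples of one history overlap.

### 3.1 Variance without Replacement

**Proposition 3.** *Under the assumptions of Section 2.1,*

$$\operatorname{Var}\big(\widehat F_m^{\mathrm{NR}}(y)\big)=\sum_{k=0}^m\frac{\binom mk\binom{n-m}{m-k}}{\binom nm}\,\Theta_{k,m}(y)-F_m(y)^2,\tag{7}$$

*where $\Theta_{k,m}(y)=\mathbb P(X_1+\dots+X_m\le y,\ X_{m-k+1}+\dots+X_{2m-k}\le y)$.*

This is a case of the variance formula of Hoeffding (1948), whose argument is recalled in Appendix C.

### 3.2 Variance with Replacement

**Proposition 4.** *Let $\mathscr Q(m,k)$ be the set of multisets $\mu=\{(u_1,v_1),\dots,(u_k,v_k)\}$ of pairs of non-negative integers, none equal to $(0,0)$, with $\sum_ju_j=\sum_jv_j=m$. Under the assumptions of Section 2.1,*

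$$\operatorname{Var}\big(\widehat F_m^{\mathrm R}(y)\big)=\frac1{n^{2m}}\sum_{k=1}^{\min(2m,n)}\sum_{\mu\in\mathscr Q(m,k)}\frac{(n)_k\,(m!)^2}{r(\mu)\prod_ju_j!\,v_j!}\,G_\mu(y)-\Big(\mathbb E\big(\widehat F_m^{\mathrm R}(y)\big)\Big)^2,\tag{8}$$

*where $G_\mu(y)=\mathbb P\big(\sum_ju_jX_j\le y,\ \sum_jv_jX_j\le y\big)$ and the mean is given by (2).*

Appendix D contains the proof. For $m=2$, put $p=\mathbb P(2X\le y)$ and $\Lambda=\mathbb P(2X\le y,\ X+X'\le y)$. Omitting the argument $y$, the second moment in (8) is

$$n^{-4}\Big[np+(n)_2\big(p^2+4\Lambda+2F_2\big)+(n)_3\big(2pF_2+4\Theta_{1,2}\big)+(n)_4F_2^2\Big],$$

which agrees with Table 1 of Boylan and Babai (2022).

Their general formula, as printed in the version consulted, needs two corrections, both incorporated in (8).

First, its coefficient contains $\binom{|A|}{|B-A|}$, where $A$ and $B$ are the sets of periods in the two resamples, although the step being counted is the choice of $A\cap B$ from $A$. For $n=m=2$, the printed coefficients add to 14 instead of 16. Demand that is identically zero would then give a negative variance.

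Second, for $m\ge3$, the separate multiplicities of the two resamples do not determine the joint probability. The multisets $\{(2,2),(1,1)\}$ and $\{(2,1),(1,2)\}$ both describe two resamples of the same two periods, each with multiplicities $(2,1)$. However, $G_\mu(1)$ equals $f(0)^2+f(0)f(1)$ for the former and $f(0)^2$ for the latter.

## 4 Conclusions

For i.i.d. demand and a lead time of two periods, the sharp bias bound reduces to the inequality $|a-b|\le a+b$ for two probabilities with sum $p(1-p)$. The extremal distributions are those for which $p=1/2$ and one of the two probabilities vanishes. For longer lead times, separating repeated observations one at a time gives the bound $m(m-1)/(8n)$. The exact extreme biases for $m\ge3$ are not determined here.

## Appendix A: Proof of Proposition 1 - Expected value with replacement

Let $M_i$ be the number of times period $i$ is drawn, so that $S=\sum_iM_id_i$. The vectors $(M_1,\dots,M_n)$ whose non-zero entries form $\lambda\in\mathscr P(m,k)$ are the rearrangements of $(\lambda_1,\dots,\lambda_k,0,\dots,0)$. There are $(n)_k/r(\lambda)$ of them, and each has multinomial probability $m!/(n^m\prod_j\lambda_j!)$. Given any one of them, $S$ is distributed as $\sum_j\lambda_jX_j$. Summing over $\lambda$ and $k$ and using (1) gives (2). $\square$

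## Appendix B: Proof of Proposition 2 - Extreme biases for two periods

Call a demand low if it is at most $y/2$, and high otherwise. Put $p=\mathbb P(X\text{ low})=F_1(h)$ and

$$a=\mathbb P(X\text{ low},\ X+X'>y)=\sum_{i=0}^{h}f(i)\big(1-F_1(y-i)\big),$$

$$b=\mathbb P(X\text{ high},\ X+X'\le y)=\sum_{i=h+1}^{y}f(i)F_1(y-i).$$

The two drawn indices coincide with probability $1/n$. The resampled total is then distributed as $2X$, and otherwise as $X+X'$. Therefore

$$nB_{n,2}(y)=\mathbb P(X\text{ low})-\mathbb P(X+X'\le y)=a-b.\tag{9}$$

In the event defining $a$, $X'$ must be high. In the event defining $b$, $X'$ must be low. After $X$ and $X'$ are exchanged in the second event, the two events partition $\{X\text{ low},\ X'\text{ high}\}$. Therefore

$$a+b=p(1-p).\tag{10}$$

It follows that

$$n\,|B_{n,2}(y)|=|a-b|\le a+b=p(1-p)\le\tfrac14.$$

The bias equals $1/(4n)$ exactly when $p=1/2$ and $b=0$, which is (3). This holds for $f(0)=f(y+1)=1/2$. The bias equals $-1/(4n)$ exactly when $p=1/2$ and $a=0$, which is (4). When $y\ge1$, this holds for $f(0)=f(y)=1/2$. When $y=0$, we have $b=0$, so $nB_{n,2}(0)=f(0)(1-f(0))$, which gives (iii).

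To deduce (5) from (4), let $s$ be the largest low value with $f(s)>0$. By (4), $F_1(y-s)=1$, so $F_1(y)=1$, giving the first part of (5). Moreover, every high value $i$ with $f(i)>0$ satisfies $s\le y-i\le h$. Hence $F_1(y-i)=F_1(h)=1/2$, giving the second part. $\square$

## Appendix C: Proof of Proposition 3 - Variance without replacement

Given the first set of $m$ periods, exactly $\binom mk\binom{n-m}{m-k}$ of the $\binom nm$ equally likely second sets share $k$ periods with it. For any such pair of sets, both totals are at most $y$ with probability $\Theta_{k,m}(y)$. By (1), the sum in (7) is the second moment. Subtracting the squared mean $F_m(y)^2$ gives the variance. $\square$

## Appendix D: Proof of Proposition 4 - Variance with replacement

Let $M_i$ and $M_i'$ count the draws of period $i$ in the two resamples. The lists $((M_1,M_1'),\dots,(M_n,M_n'))$ whose non-zero pairs form $\mu\in\mathscr Q(m,k)$ are the rearrangements of the pairs of $\mu$ together with $n-k$ copies of $(0,0)$. There are $(n)_k/r(\mu)$ of them. The two count vectors are independent and multinomial, so each list has probability $(m!)^2/(n^{2m}\prod_ju_j!\,v_j!)$.

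Given such a list, both totals are at most $y$ with probability $G_\mu(y)$. By (1), summing over $\mu$ and $k$ gives the second moment, and (8) follows. $\square$
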